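\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GO}{\mathrm{G/O}}
\newcommand{\GT}{\mathrm{G/Top}}

\title{Uniquely solvable vertical tensor complementarity problems that cannot be stabilized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
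In this paper, we ask whether the unique solvability of a vertical tensor
complementarity problem, for all constant terms, can be made stable by a small
change of its two tensors. Firstly, we characterize the stable pairs of tensors,
and show that the answer is yes for even order pairs of type $VP$-II. Secondly,
for every dimension $n\ge 9$ and every sufficiently large even order, we
construct a pair of type strong $VP$ for which the answer is no. On the unit
sphere, it has positive distance from all stable pairs of all orders, and it
cannot be deformed into a stable pair through uniquely solvable pairs. The order
is not explicit. Finally, we show that this obstruction to deformation starts
exactly in dimension nine: for $n\le 8$, every uniquely solvable pair is joined
by a segment of such pairs to a limit of stable pairs, whose orders may be higher.
\end{abstract}

\section{Introduction}
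In the theory of complementarity problems, uniqueness and stability are closely
related. A linear complementarity problem is uniquely solvable for all constant
terms exactly when its matrix is a $P$-matrix, and this is an open condition. The
row $W$-property, which plays the same role for vertical linear problems, is also
open \cite{SG}. For nonlinear problems openness is lost, but there is a standard
repair. The Jacobians of a smooth $P$-function $F$ on $R^n$ are $P_0$-matrices
\cite{MR}, so those of $F(x)+tx$ are $P$-matrices for every $t>0$. This is the
basis of Tikhonov regularization, see \cite{FK}.

The tensor complementarity problem was introduced by Song and Qi \cite{SQ}. Bai,
Huang and Wang \cite{BHW} proved its unique solvability for strong $P$-tensors,
and Hieu \cite{Hieu} studied its solution map. Gowda \cite[Remarks 5]{Gowda}
observed that, for order greater than two, a suitable term of lower degree always
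destroys uniqueness. For problems with several polynomial maps or several
tensors, see \cite{PN,SV}.

Li and Wu \cite{LW} introduced the vertical tensor complementarity problem
VTCP$(\tA,\tilde q)$. Given a pair $\tA=\{\A_1,\A_2\}$ of real tensors of order
$m$ and dimension $n$, and a pair $\tilde q=\{q_1,q_2\}$ of vectors, it asks for
$x\in R^n$ with
\begin{equation*}
(q_1+\A_1x^{m-1})\wedge(q_2+\A_2x^{m-1})=\theta,
\end{equation*}
where $\wedge$ is the componentwise minimum and $\theta$ is the zero vector.
Their Theorem 4.7 states that the solution exists and is unique for all
$\tilde q$ if $m>2$, $\tA$ is of type strong $VP$ and $\A_2$ is an $R$-tensor.
Their Corollary 4.1 specializes it to the smaller type $VP$-II.

In this paper, we study how far this conclusion can be improved towards
stability. Call a pair stable if all nearby pairs of the same order are uniquely
solvable for all $\tilde q$. Simple examples show that a uniquely solvable pair
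need not be stable. However, one would expect it to become stable after an
arbitrarily small change, at least if the order may be raised. We have not found
this question in the literature. We prove that the expectation is correct for
type $VP$-II with even order (Proposition \ref{pro:vp2}) and false for type
strong $VP$. For $n\ge9$ and all large even $m$, there is a pair satisfying the
hypotheses of \cite[Theorem 4.7]{LW} such that no uniquely solvable pair near it,
of any order, is stable. The same holds for every pair reached from it by a
deformation that preserves unique solvability (Theorem \ref{thm:main}). The
singularity of our example also survives all smooth $C^1$-small perturbations,
including Tikhonov regularization with a small parameter (Theorem \ref{thm:c1}).
For $n\le 8$, a deformation followed by a small change always gives a stable
pair (Theorem \ref{thm:low}).

The obstruction comes from the smoothing theory of real projective spaces, and
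our topological tools are classical. The suspension of odd maps and the
restriction of normal invariants to projective subspaces come from the
classification of free involutions on spheres, see \cite{LdM} and
\cite[Chapter 14D]{Wall}. The link between approximation by diffeomorphisms and
isotopy is explained by M\"uller \cite{Muller}. Smooth structures on projective
spaces of the relevant dimensions are studied in \cite{Kas,BKM}. We claim no
novelty for the mere existence of homeomorphisms that are not isotopic to
diffeomorphisms. Our point is that such a homeomorphism is induced by an
injective homogeneous polynomial map, and that this first happens in $R^9$.

The paper is arranged as follows. Section 2 collects the notation and the results
that we quote. Section 3 introduces the stable pairs and compares them with the
types of \cite{LW}. Section 4 contains the construction and the result for
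$n\le8$. Section 5 gives conclusions and the questions left open.

\section{Preliminaries}
In this section, we fix the notation and state the known results used below.

For $m\ge2$, $R^{[m,n]}$ is the space of real tensors of order $m$ and dimension
$n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
Every homogeneous polynomial map $R^n\to R^n$ of degree $m-1$ has this form. If
$\mathcal Z$ is a symmetric tensor of order $m-1$, then $\A\mathcal Z$ is the
same sum with $z_{i_2\cdots i_m}$ in place of $x_{i_2}\cdots x_{i_m}$. We write
$x^{[d]}$ for the componentwise power, $x_+$ and $x_-$ for the positive and
negative parts, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean
norm. A tensor $\A$ is an $R$-tensor \cite{SQ} if
$x\wedge(\A x^{m-1}+te)=\theta$ and $t\ge0$ imply $x=\theta$. This clearly holds
if $x^T\A x^{m-1}>0$ for all nonzero $x\ge\theta$.

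To compare tensors $\A\in R^{[m,n]}$ and $\B\in R^{[l,n]}$ of possibly different
orders, we use the pseudometric
\[
\rho(\A,\B)=\max_{\|x\|=1}\|\A x^{m-1}-\B x^{l-1}\|.
\]
For pairs we put $\rho(\tA,\tB)=\max_{j}\rho(\A_j,\B_j)$.

Let $F:R^n\to R^n$ be continuous, positively homogeneous of positive degree and
nonzero on the sphere $S^{n-1}$, and put $\bar F=F/\|F\|:S^{n-1}\to S^{n-1}$.
Polar coordinates show that $F$ is injective if and only if $\bar F$ is
injective, and then $\bar F$ is a homeomorphism. If $F$ is smooth near
$x\in S^{n-1}$, then the Jacobian $F'(x)$ is nonsingular if and only if the
derivative of $\bar F$ at $x$ is nonsingular. If $F$ is odd and injective, then it
induces a homeomorphism $[F]$ of the real projective space $\PP^{n-1}$.

\begin{lemma}\label{le:approx}
Let $f:S^{n-1}\to R^n\setminus\{\theta\}$ be smooth and odd, and let $f/\|f\|$ be
a diffeomorphism. For every $\delta>0$ and all sufficiently large even $m$, there
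is a homogeneous polynomial map $F$ of degree $m-1$ such that $\|F-f\|<\delta$ on
$S^{n-1}$, and every map $(1-s)f+sF$, $0\le s\le1$, is nonzero on $S^{n-1}$ and
has a diffeomorphism as its normalization.
\end{lemma}
\begin{proof}
By the Weierstrass theorem, $f$ is a $C^1$-limit of polynomial maps on the
sphere. Since $f$ is odd, we may keep only the terms of odd degree. Multiplying
these terms by even powers of $\|x\|$ makes the map homogeneous of any large odd
degree without changing it on the sphere. The last assertion holds because the
diffeomorphisms of a closed manifold form a $C^1$-open set \cite{Hirsch}.
\end{proof}

Next, we list the topological facts. The first one is due to
\v{C}ernavski\u{\i} and to Edwards and Kirby.

\begin{lemma}[\cite{EK}]\label{le:EK}
The homeomorphism group of a closed manifold is locally contractible in the
uniform topology. In particular, every isotopy class is open and closed.
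\end{lemma}

Let $\GO$ and $\GT$ be the classifying spaces of smooth and topological normal
invariants. Both are simply connected. There is a fibration sequence
\[
\mathrm{SO}\to\mathrm{SG}\to\GO\to\mathrm{BSO},
\]
where $\mathrm{SG}$ is a component of $\Omega^\infty S^\infty$, and the first map
induces the $J$-homomorphism.

\begin{lemma}[\cite{MM,Toda}]\label{le:groups}
\begin{enumerate}
\item[(1)] The groups $\pi_i(\GO)$, $i=2,\dots,6$, are $\Z_2,0,\Z,0,\Z_2$. The
map $\GO\to\GT$ is an isomorphism on $\pi_2$ and $\pi_6$. There is a class
$k_6\in H^6(\GT;\Z_2)$ which is nonzero on the generator of $\pi_6(\GT)$.
\item[(2)] Let $\eta,\nu,\sigma$ be the stable Hopf maps. The stable group
$\pi_6^s=\Z_2$ is generated by $\nu^2$ and maps isomorphically onto $\pi_6(\GO)$.
The group $\pi_8^s=\Z_2\oplus\Z_2$ has the basis $\eta\sigma,\varepsilon$. The
image of $J$ in it is $\{0,\eta\sigma\}$, and the Toda bracket
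$\langle\nu^2,2,\eta\rangle$ equals $\{\varepsilon,\varepsilon+\eta\sigma\}$.
\end{enumerate}
\end{lemma}

Let $M=\PP^k\times[0,1]$ and let $\Sigma$ denote the reduced suspension. Since
$M/\partial M\simeq\Sigma\PP^k\vee S^1$, the smooth and topological normal
invariants of $M$ relative to its boundary form the groups $[\Sigma\PP^k,\GO]$
and $[\Sigma\PP^k,\GT]$. Let $K=(K_s)_{0\le s\le1}$ be a homotopy from the
identity of $\PP^k$ to a homeomorphism. Then $\hat K(x,s)=(K_s(x),s)$ is a
homotopy equivalence of $M$ and a homeomorphism on $\partial M$. We denote its
normal invariant by $N(K)\in[\Sigma\PP^k,\GT]$.

\begin{lemma}[see \cite{Wall,KS,MM}]\label{le:N}
Let $5\le j\le k$, and let $\PP^j\subseteq\PP^k$ be the standard subspace.
\begin{enumerate}
\item[(1)] If $(\Psi_s)$ is an isotopy of $\PP^k$ starting at the identity, then
$(K_s\circ\Psi_s)$ has the same normal invariant as $K$.
\item[(2)] Suppose that $K_s^{-1}(\PP^j)=\PP^j$ for all $s$, and that $K$ is a
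homotopy of vector bundle maps, invertible on fibers, on a tubular neighborhood
of $\PP^j$. Then $N(K)|_{\Sigma\PP^j}=N(K|_{\PP^j})$.
\item[(3)] If $K_1$ is a local diffeomorphism near $\PP^j$, then
$N(K)|_{\Sigma\PP^j}$ lifts to $\GO$.
\end{enumerate}
\end{lemma}
\begin{proof}
These are standard properties, and we recall the reasons. In (1), the two
homotopy equivalences differ by a homeomorphism of the source. In (2), the
restriction of a normal invariant is represented by the transverse inverse image.
Here the resulting map is a homotopy equivalence, so its bundle data are
determined up to isomorphism.

For (3), $\hat K$ is homotopic to the identity as a map of the pair
$(M,\partial M)$, so $\hat K^*N(K)=N(K)$. Up to sign, the stable topological
bundle underlying $\hat K^*N(K)$ is $\hat K^*TM-TM$, trivialized over $\partial M$
by the maps of tangent microbundles induced by $K_0$ and $K_1$. Over
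$\PP^j\times[0,1]$, both the bundle and these trivializations are linear. So the
composite $\Sigma\PP^j\to\GT\to\mathrm{BTop}$ lifts to $\mathrm{BO}$. The claim
follows because $\GO$ is the homotopy pullback of $\GT$ and $\mathrm{BO}$ over
$\mathrm{BTop}$.
\end{proof}

\begin{lemma}[{\cite[Chapters 10 and 13A]{Wall}}]\label{le:surgery}
For $M=\PP^7\times[0,1]$, the surgery obstruction is a homomorphism
\[
[\Sigma\PP^7,\GO]\longrightarrow L_8(\Z[\Z_2])=\Z\oplus\Z .
\]
Every element of its kernel is the normal invariant of a homotopy equivalence
$W\to M$, where $W$ is a compact smooth manifold and the map is a diffeomorphism
on the boundary.
\end{lemma}

The remaining facts are needed only for $n\le8$. Here PL means piecewise linear,
and $\Theta_7=\Z_{28}$ is the group of homotopy $7$-spheres.

\begin{lemma}\label{le:low}
\begin{enumerate}
\item[(1)] {\rm\cite{SY,Shiota}} Suppose that a semialgebraic homeomorphism
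$X\to Y$ of compact polyhedra maps finitely many subpolyhedra $X_i$ onto
subpolyhedra $Y_i$. Then some PL homeomorphism $X\to Y$ maps each $X_i$ onto $Y_i$.
\item[(2)] {\rm\cite{Munkres,HM}} For a closed smooth manifold $X$, the
concordance classes of smoothings of the underlying PL manifold correspond to
$[X,\mathrm{PL/O}]$. The space $\mathrm{PL/O}$ is $6$-connected, with
$\pi_7=\Theta_7$. The identity map between two concordant smoothings is a uniform
limit of diffeomorphisms.
\item[(3)] {\rm\cite{EeK,Milnor}} The Eells--Kuiper invariant
$\mu\in\mathbb Q/\Z$ of spin rational homology $7$-spheres is additive under
connected sum and injective on $\Theta_7$. Its values for the two spin structures
of $\PP^7$ are $1/32$ and $-1/32$.
\end{enumerate}
\end{lemma}

\section{Sets of tensors with stable structures}
In this section, we define the stable pairs and relate them to the types of
\cite{LW}. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries
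in $[0,1]$. For a pair $\tA=\{\A_1,\A_2\}$ in $R^{[m,n]}$ and $D\in\mathcal D$,
we write
\[
F_j(x)=\A_jx^{m-1},\qquad F_D=DF_1+(I-D)F_2 .
\]

\begin{definition}
The pair $\tA$ is of
\begin{enumerate}
\item type $VP$-II \cite{LW} if
$\max_i(\A_1\mathcal Z)_i(\A_2\mathcal Z)_i>0$ for every symmetric tensor
$\mathcal Z$ of order $m-1$ whose principal diagonal is not zero;
\item type strong $VP$ \cite{LW} if
$\max_i(F_1(x)-F_1(y))_i(F_2(x)-F_2(y))_i>0$ whenever $x\ne y$;
\item type stable $VP$, or simply stable, if all pairs in a neighborhood of $\tA$
in $R^{[m,n]}\times R^{[m,n]}$ are of type strong $VP$.
\end{enumerate}
We denote by $\mathcal U_n$ the set of all pairs of type strong $VP$ with
dimension $n$ and arbitrary order, with the topology given by $\rho$.
\end{definition}

The following proposition shows that $\mathcal U_n$ is exactly the set of uniquely
solvable pairs. Its proof is routine, and the choice of $\tilde q$ in it follows
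the proof of \cite[Theorem 4.6]{LW}.

\begin{proposition}\label{pro:gus}
The following conditions are equivalent:
\begin{enumerate}
\item[$(i)$] the VTCP$(\tA,\tilde q)$ has exactly one solution for all $\tilde q$;
\item[$(ii)$] the VTCP$(\tA,\tilde q)$ has at most one solution for all $\tilde q$;
\item[$(iii)$] $\tA$ is of type strong $VP$;
\item[$(iv)$] $F_D$ is injective for all $D\in\mathcal D$.
\end{enumerate}
In particular, they force $m$ to be even.
\end{proposition}
\begin{proof}
$(iii)\Leftrightarrow(iv)$: The product of two real numbers is nonpositive if and
only if some convex combination of them is zero.

$(ii)\Leftrightarrow(iii)$: For $x\ne y$, put $a=F_1(x)-F_1(y)$ and
$b=F_2(x)-F_2(y)$. If $x$ and $y$ solve the same problem, then complementarity
gives $a_ib_i\le0$ for all $i$. Conversely, suppose that $a_ib_i\le0$ for all $i$.
Then $a_+\wedge b_+=a_-\wedge b_-=\theta$, so both $x$ and $y$ are solutions for
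$q_1=a_+-F_1(x)$ and $q_2=b_+-F_2(x)$.

$(i)\Leftrightarrow(ii)$: Assume $(ii)$, and let $H=(q_1+F_1)\wedge(q_2+F_2)$.
The equation $H(x)=c$ is the problem with constant terms $q_1-c$ and $q_2-c$, so
$H$ is injective. It differs by a bounded map from $F_1\wedge F_2$, which is
positively homogeneous and vanishes only at $\theta$. Hence $H$ is proper and has
closed image. The image is open by invariance of domain, so it contains $\theta$.
The converse is trivial.
\end{proof}

\begin{remark}
We have proved existence directly because \cite[Theorem 4.4]{LW}, which is used
there for this purpose, needs a further hypothesis. For $n=1$, $m=4$, $\A_1=-1$
and $\A_2=1$, its assumptions hold, but there is no solution for $q_1=q_2=-1$.
Proposition \ref{pro:gus} shows that \cite[Theorem 4.7]{LW} is correct, even
without the $R$-tensor assumption.
\end{remark}

\begin{proposition}\label{pro:stable}
Let $\tA$ be of type strong $VP$.
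\begin{enumerate}
\item[(1)] $\tA$ is stable if and only if $F_D'(x)$ is nonsingular for all
$x\ne\theta$ and $D\in\mathcal D$.
\item[(2)] If $F_1'(x^*)$ is singular, then there is a $\tilde q$ with solution
$x^*$ near which the solution is not a Lipschitz function of the constant terms.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If the Jacobians are nonsingular, then the maps $\bar F_D$ form a compact
family of diffeomorphisms of the sphere. They remain diffeomorphisms after a small
change of $\tA$. Thus $\tA$ is stable by Proposition \ref{pro:gus}.

Conversely, let $F_D'(x^*)z=\theta$ with $x^*,z\ne\theta$. Since
$F_D'(x^*)x^*=(m-1)F_D(x^*)\ne\theta$, the vectors $x^*$ and $z$ are independent.
Choose linear forms $\alpha,\beta$ with $\alpha(x^*)=\beta(z)=1$ and
$\alpha(z)=\beta(x^*)=0$. For $t\ne0$, put
\[
E_t(x)=\alpha(x)^{m-2}\beta(x)\,\frac{F_D(x^*)-F_D(x^*+tz)}{t}.
\]
The coefficients of $E_t$ tend to zero with $t$, and $F_D+E_t$ has the same value
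at $x^*$ and $x^*+tz$. So adding $E_t$ to both $F_1$ and $F_2$ gives a pair that
is not of type strong $VP$.

(2) Let $F_1'(x^*)z=\theta$ with $z\ne\theta$. For small $t$, the point $x^*+tz$
is the solution for $q_1(t)=-F_1(x^*+tz)$ and $q_2=e-F_2(x^*)$. However,
$q_1(t)-q_1(0)=O(t^2)$.
\end{proof}

\begin{proposition}\label{pro:vp2}
Every pair of type $VP$-II with even order is a limit of stable pairs of the same
order.
\end{proposition}
\begin{proof}
Consider the linear map $\mathcal Z\mapsto\A_j\mathcal Z$ on symmetric tensors.
Its kernel has codimension at most $n$. By the definition of type $VP$-II, the
kernel lies in the space of tensors with zero diagonal, which has codimension $n$.
So the two spaces are equal, and $F_j(x)=M_jx^{[m-1]}$ for a matrix $M_j$. The
definition, applied to diagonal $\mathcal Z$, also shows that $DM_1+(I-D)M_2$ is
nonsingular for all $D\in\mathcal D$.

For $t>0$, the map $T_t(x)=x^{[m-1]}+t\|x\|^{m-2}x$ is strictly monotone, and its
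Jacobian is positive definite at every $x\ne\theta$. By Propositions
\ref{pro:gus} and \ref{pro:stable}, the maps $M_1T_t$ and $M_2T_t$ define a stable
pair. Now let $t\to0$.
\end{proof}

Example \ref{ex:unit} shows that passing to a limit is necessary here.

\begin{example}\label{ex:unit}
The pair with $F_1(x)=F_2(x)=(x_1^3,x_2^3)^T$ is of type $VP$-II. Replace both maps
by $(x_1^3-t^2x_1x_2^2,\,x_2^3)^T$ with $t\ne0$, and take $q_1=q_2=(0,-1)^T$. Then
$(0,1)^T$ and $(\pm t,1)^T$ are three solutions. Thus, the pair is not stable.
\end{example}

\section{Stability of the solution of the VTCP}
In this section, we show that Proposition \ref{pro:vp2} does not extend to type
strong $VP$, even if the order of the approximating pairs is free. We begin with
two lemmas. The first compares $\PP^7$ with $\PP^8$.

\begin{lemma}\label{le:homotopy}
\begin{enumerate}
\item[(1)] There is an element $\xi\in[\Sigma\PP^7,\GO]$ of finite order which is
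trivial on $\Sigma\PP^1$ and has nontrivial image in $[\Sigma\PP^5,\GT]$.
\item[(2)] If a map $\Sigma\PP^8\to\GO$ is null-homotopic on $\Sigma\PP^1$, then
it is null-homotopic on $\Sigma\PP^5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ generate the mod $2$ cohomology of projective space, and put
$Y=\PP^6/\PP^4=S^5\cup_2e^6$. The group $\pi_6(Y)=\Z_2$ is generated by $\eta$ on
the bottom cell, which is detected by $Sq^2$. Since $Sq^2u^5=\binom52u^7=0$, we
have
\[
\PP^7/\PP^4\simeq Y\vee S^7 .
\]
The top cell of $\PP^8/\PP^4$ is attached by a class
$(a,\pm2)\in\pi_7(Y)\oplus\pi_7(S^7)$. Since $Sq^2u^6=\binom62u^8=u^8$, the
collapse $Y\to S^6$ sends $a$ to $\eta$. In other words, $a$ is a coextension of
$\eta$.

(1) The generator of $\pi_6(\GO)$ has order two, so it extends to a map
$\Sigma Y\to\GO$. Let $\xi$ be its composite with the suspension of
$\PP^7\to Y\vee S^7\to Y$. Then $\xi$ lies in a homomorphic image of the finite
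group $[\Sigma Y,\GO]$, and it is trivial on $\Sigma\PP^4$. On $\Sigma\PP^5$, it is
the collapse onto $S^6$ followed by the generator. By Lemma \ref{le:groups}(1),
$k_6$ pulls back to the nonzero element of $H^6(\Sigma\PP^5;\Z_2)$.

(2) We have $\pi_3(\GO)=\pi_5(\GO)=0$ and
$H^4(\Sigma\PP^4,\Sigma\PP^1;\Z)=H^3(\PP^4,\PP^1;\Z)=0$. Hence the given map is
null-homotopic on $\Sigma\PP^4$, and up to homotopy it factors through a map
\[
f:X=\Sigma(\PP^8/\PP^4)\to\GO .
\]
It suffices to show that $f$ is trivial on the bottom cell $S^6$. Assume that it
is not.

The complex $X$ has cells in dimensions $6,7,8,9$. Since
$\pi_6(\mathrm{BSO})=\pi_7(\mathrm{BSO})=0$ and
$H^8(X;\Z)=H^7(\PP^8,\PP^4;\Z)=0$, the composite $X\to\mathrm{BSO}$ is trivial on
the $8$-skeleton $\Sigma Y\vee S^8$. On this skeleton, $f$ therefore lifts to
$\mathrm{SG}$. We regard the lift as a stable map
\[
(f_1,f_2):\Sigma Y\vee S^8\to S^0 .
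\]
By our assumption, $f_1$ is an extension of $\nu^2$. The composite of the lift
with the attaching map of the $9$-cell is
\[
f_1\circ\Sigma a\pm2f_2=f_1\circ\Sigma a\in\langle\nu^2,2,\eta\rangle
=\{\varepsilon,\varepsilon+\eta\sigma\},
\]
where we used $2\pi_8^s=0$. On the other hand, $f$ is defined on the $9$-cell. So
this composite vanishes in $\pi_8(\GO)$, and it lies in the image
$\{0,\eta\sigma\}$ of $J$. This contradicts Lemma \ref{le:groups}(2).
\end{proof}

For $n\ge9$, write $x=(y,w)\in R^8\times R^{n-8}$. An odd diffeomorphism $\varphi$
of $S^7$ defines a homeomorphism of $\PP^{n-1}$ by
\begin{equation}\label{eq:susp}
h_n[y:w]=\big[\,\|y\|\,\varphi(y/\|y\|):w\,\big],
\end{equation}
where the first entry is $\theta$ when $y=\theta$.

\begin{lemma}\label{le:phi}
There is an odd diffeomorphism $\varphi$ of $S^7$, equal to the identity on
$S^7\cap R^8_+$, with the following property. For every $n\ge9$, no homeomorphism
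isotopic to $h_n$ is a local diffeomorphism on a neighborhood of an
$8$-dimensional projective subspace of $\PP^{n-1}$.
\end{lemma}
\begin{proof}
The element $\xi$ of Lemma \ref{le:homotopy}(1) has finite order, so its surgery
obstruction is zero. By Lemma \ref{le:surgery}, it is the normal invariant of a
homotopy equivalence $W\to\PP^7\times[0,1]$ which is a diffeomorphism on the
boundary. The manifold $W$ is an $h$-cobordism of dimension eight, and the
Whitehead group of $\Z_2$ is zero. By the $s$-cobordism theorem, we may take
$W=\PP^7\times[0,1]$ and assume that the map is the identity on
$\PP^7\times\{0\}$. A linear homotopy of its second component, relative to the
boundary, makes it preserve the levels. We obtain a homotopy $H$ from the identity
of $\PP^7$ to a diffeomorphism, such that $N(H)$ is the image of $\xi$. Lift it to
odd maps $\varphi_s:S^7\to S^7$ with $\varphi_0$ the identity, and put
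$\varphi=\varphi_1$.

Using $\varphi_s$ in \eqref{eq:susp} gives a homotopy $K$ from the identity of
$\PP^{n-1}$ to $h_n$. The inverse image of $\PP^7=\{w=\theta\}$ under each $K_s$
is $\PP^7$. On the tubular neighborhood
$\{y\ne\theta\}=(S^7\times R^{n-8})/\pm$, $K_s$ is the bundle map
$(y,w)\mapsto(\varphi_s(y),w)$. By Lemma \ref{le:N}(2), $N(K)$ restricts to $N(H)$.
Thus,
\begin{equation}\label{eq:NK}
N(K)|_{\Sigma\PP^1}=0\quad\text{and}\quad N(K)|_{\Sigma\PP^5}\ne0 .
\end{equation}

Assume that $(g_s)$ is an isotopy with $g_0=h_n$, and that $g_1$ is a local
diffeomorphism near an $8$-dimensional projective subspace. After composing with
a path of rotations, we may assume that this subspace is the standard $\PP^8$. The
homotopy $(K_s\circ h_n^{-1}\circ g_s)$ goes from the identity to $g_1$, and its
normal invariant is $N(K)$ by Lemma \ref{le:N}(1). By Lemma \ref{le:N}(3), the
restriction of $N(K)$ to $\Sigma\PP^8$ lifts to a map $\zeta:\Sigma\PP^8\to\GO$.
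Since $\GO\to\GT$ is injective on $\pi_2$, $\zeta$ is trivial on
$\Sigma\PP^1=S^2$. By Lemma \ref{le:homotopy}(2), it is trivial on $\Sigma\PP^5$.
This contradicts \eqref{eq:NK}.

It remains to adjust $\varphi$ on the orthant. An isotopy of $\varphi$ through odd
diffeomorphisms does not change the isotopy class of $h_n$. The cap
$C=\{y\in S^7:e^Ty\ge1\}$ contains $S^7\cap R^8_+$ and embeds in $\PP^7$ as a
smooth disc. The diffeomorphism $H_1$ preserves orientation, because it is
homotopic to the identity. By the disc theorem \cite{Hirsch}, it is smoothly
isotopic to a diffeomorphism that fixes this disc pointwise. After lifting the
isotopy, $\varphi$ equals $I$ or $-I$ on $C$. In the second case, we compose it
with a path from $I$ to $-I$ in $\mathrm{SO}(8)$.
\end{proof}

Now, we give the main result.

\begin{theorem}\label{thm:main}
There is an even number $m_0\ge4$ such that, for every $n\ge9$, the space
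$\mathcal U_n$ has an open and closed subset $\mathcal E_n$ with the following
properties.
\begin{enumerate}
\item[(1)] For every even $m\ge m_0$, $\mathcal E_n$ contains a pair $\{\A,\A\}$,
where $\A\in R^{[m,n]}$ is an $R$-tensor.
\item[(2)] If $\tB\in\mathcal E_n$ has order $l$, then every $9$-dimensional
subspace of $R^n$ contains a nonzero point at which the Jacobian of
$\B_1x^{l-1}$ is singular.
\item[(3)] No pair in $\mathcal E_n$ is stable. For each of them, the solution
map fails to be locally Lipschitz at some $\tilde q$ with a nonzero solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be given by Lemma \ref{le:phi}. If $\tB\in\mathcal U_n$ has order
$l$, then $\B_1x^{l-1}$ is odd and injective by Proposition \ref{pro:gus}. So it
induces a homeomorphism of $\PP^{n-1}$, which depends continuously on $\tB$ with
respect to $\rho$. Let $\mathcal E_n$ be the set of pairs for which this
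homeomorphism is isotopic to $h_n$. By Lemma \ref{le:EK}, $\mathcal E_n$ is open
and closed. Property (2) follows from Lemma \ref{le:phi} and the inverse function
theorem. Property (3) follows from (2) and Proposition \ref{pro:stable}.

To prove (1), apply Lemma \ref{le:approx} to $f=\varphi$ with $\delta=1$. For all
even $m\ge m_0$, where $m_0$ does not depend on $n$, it gives an injective
homogeneous polynomial map $\Phi:R^8\to R^8$ of degree $m-1$. Define $\A$ by
\begin{equation}\label{eq:example}
F(x)=\A x^{m-1}=\big(\Phi(y),\,w^{[m-1]}\big).
\end{equation}
This map is injective, so $\{\A,\A\}\in\mathcal U_n$. On $S^7\cap R^8_+$, we have
$\|\Phi(y)-y\|<1$, and hence $y^T\Phi(y)>0$. It follows that $x^TF(x)>0$ for all
nonzero $x\ge\theta$. So $\A$ is an $R$-tensor.

Finally, we deform $F$ in two steps. First, move $\Phi$ along a segment to
$\|y\|^{m-1}\varphi(y/\|y\|)$. By Lemma \ref{le:approx}, all maps on this segment
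are injective. Then use the maps
\[
(y,w)\mapsto\Big(\|y\|^{p}\varphi(y/\|y\|),\
\big(\operatorname{sgn}(w_i)|w_i|^{p}\big)_i\Big),
\]
with $p$ decreasing from $m-1$ to $1$. All maps in both steps are continuous, odd,
injective and positively homogeneous. They induce an isotopy from $[F]$ to $h_n$.
Thus $\{\A,\A\}\in\mathcal E_n$.
\end{proof}

From Theorem \ref{thm:main}, we obtain Corollary \ref{cor:main}.

\begin{corollary}\label{cor:main}
Let $n\ge9$, let $m\ge m_0$ be even, and let $\tA=\{\A,\A\}$ be given by
\eqref{eq:example}. There is a $\delta>0$ such that $\rho(\tA,\tB)\ge\delta$ for
every stable pair $\tB$ of dimension $n$ and of any order. In each order, almost
every pair $\tB$ with $\rho(\tA,\tB)<\delta$ has more than one solution for some
$\tilde q$. Moreover, the connected component of $\tA$ in the set of uniquely
solvable pairs of order $m$ has Lebesgue measure zero.
\end{corollary}
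\begin{proof}
Choose $\delta$ so that the $\delta$-ball about $\tA$ in $\mathcal U_n$ lies in
$\mathcal E_n$. The connected component also lies in $\mathcal E_n$. In a fixed
order, the ball and the component are semialgebraic sets. An interior point of
either would be stable, so both have measure zero. Now use Proposition
\ref{pro:gus}$(ii)$.
\end{proof}

The following example gives further members of $\mathcal E_n$. It also shows that
the number nine in Theorem \ref{thm:main}(2) cannot be lowered.

\begin{example}
Let $F$ be given by \eqref{eq:example}.
\begin{enumerate}
\item[(1)] For any $P$-matrix $M$, the maps $F$ and $MF$ define a pair of type
strong $VP$, which lies in $\mathcal E_n$. So the two tensors need not be equal.
\item[(2)] For $0\le s\le1$ and fixed $y$, the map
$w\mapsto(1-s)w^{[m-1]}+s\|x\|^{m-2}w$ is strictly monotone. Hence the pair with
both maps equal to $(\Phi(y),\|x\|^{m-2}w)$ lies in $\mathcal E_n$. Its Jacobian is
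block triangular, and is singular only when $y=\theta$. In particular, it is
nonsingular at all nonzero points of $R^8\times\{\theta\}$.
\end{enumerate}
Note also that the pair with both maps equal to $\Phi$ is stable. For $n=9$, the
pair \eqref{eq:example} is therefore the direct sum of two stable pairs, of
dimensions eight and one.
\end{example}

Next, we allow perturbations that are neither homogeneous nor polynomial, but are
small together with their first derivatives. Put
\[
Q=\{(y,w):\|y\|\le1,\ \|w-e\|\le1/2\}.
\]

\begin{theorem}\label{thm:c1}
Let $F$ be given by \eqref{eq:example}. Every smooth map $G:R^n\to R^n$ that is
sufficiently $C^1$-close to $F$ on $Q$ has a singular Jacobian at some point of
$Q$. In particular, this holds for $F(x)+tx$ with small $t$.
\end{theorem}
\begin{proof}
Let $B$ be the closed unit ball of $R^8$. We first note that $\varphi$ does not
extend to a diffeomorphism of $B$. In the chart $w=1$ of $\PP^8$, the map $h_9$ is
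the cone on $\varphi$, and $h_9$ is a local diffeomorphism outside the vertex. An
extension of $\varphi$ could be chosen equal to the cone near $\partial B$, by the
uniqueness of collars. Using it in place of the cone on $B$ would give a
diffeomorphism of $\PP^8$, isotopic to $h_9$ by the Alexander trick. This
contradicts Lemma \ref{le:phi}.

Now assume that $G=(G_y,G_w)$ is $C^1$-close to $F$ and has nonsingular Jacobians
on $Q$. Since $w^{[m-1]}$ has a nonsingular Jacobian at $e$, the equation
$G_w(y,w)=e$ has a smooth solution $w=\omega(y)$ on $B$, which is $C^1$-close to
the constant $e$. The map $g(y)=G_y(y,\omega(y))$ is then $C^1$-close to $\Phi$.
Its Jacobian is a Schur complement of $G'$, so it is nonsingular on $B$.

On $S^7$, the map $g/\|g\|$ is a diffeomorphism smoothly isotopic to $\varphi$.
Hence $g$ embeds $S^7$ as the boundary of a smooth star-shaped open set $\Omega$.
Since $\det g'$ has constant sign, the degree shows that each point of $\Omega$
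has exactly one preimage in $B$, and that points outside $\overline\Omega$ have
none. As $g$ is open on the interior of $B$, no interior point maps to
$\partial\Omega$. So $g:B\to\overline\Omega$ is a diffeomorphism. Composing it
with a radial diffeomorphism $\overline\Omega\to B$ extends $g/\|g\|$ from $S^7$
to a diffeomorphism of $B$. Then $\varphi$ also extends, a contradiction.
\end{proof}

Finally, we turn to dimensions at most eight. The step for $k=7$ in the next
lemma is the known fact that $\PP^7$ has trivial inertia group, see
\cite{Milnor,Kas}.

\begin{lemma}\label{le:smooth}
For $1\le k\le7$, every semialgebraic homeomorphism $h$ of $\PP^k$ is a uniform
limit of diffeomorphisms.
\end{lemma}
\begin{proof}
We regard $\PP^k$ as a polyhedron by the radial projection of a symmetric
subdivision of the cross-polytope. This triangulation is both smooth and
semialgebraic. Let $L$ be a fine subdivision of it. By the semialgebraic
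triangulation theorem, there are a compact polyhedron $X$ and a semialgebraic
homeomorphism $\tau:X\to\PP^k$ such that $\tau^{-1}(c)$ and $(h\tau)^{-1}(c)$ are
subpolyhedra for all simplices $c$ of $L$. By Lemma \ref{le:low}(1), there are PL
homeomorphisms $\alpha,\beta:X\to\PP^k$ with
\[
\alpha(\tau^{-1}(c))=c,\qquad\beta((h\tau)^{-1}(c))=c\qquad(c\in L).
\]
Put $g=\beta\alpha^{-1}$. For any $x$, the point $x'=\tau\alpha^{-1}(x)$ shares a
simplex with $x$, and $g(x)$ shares a simplex with $h(x')$. So $g$ tends uniformly
to $h$ as the mesh of $L$ tends to zero.

Let $P$ be $\PP^k$ with the smooth structure pulled back by $g$, so that
$g:P\to\PP^k$ is a diffeomorphism. By Lemma \ref{le:low}(2), it suffices to show
that this structure is concordant to the standard one. For $k\le6$, there is only
one concordance class. For $k=7$, the classes form
$H^7(\PP^7;\Theta_7)=\Theta_7$, and they are represented by $\PP^7\#T$ with
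$T\in\Theta_7$. For the class of $P$, the manifold $\PP^7\#T$ is diffeomorphic to
$\PP^7$. After composing with a reflection if necessary, the diffeomorphism
preserves orientation. By Lemma \ref{le:low}(3), translation by $\mu(T)$ preserves
the subset $\{1/32,-1/32\}$ of $\mathbb Q/\Z$. Hence $\mu(T)=0$, and $T$ is the
standard sphere.
\end{proof}

\begin{theorem}\label{thm:low}
Let $n\le8$ and $\{\A_1,\A_2\}\in\mathcal U_n$. Then the segment from
$\{\A_1,\A_2\}$ to $\{\A_1,\A_1\}$ lies in $\mathcal U_n$, and $\{\A_1,\A_1\}$ is
a $\rho$-limit of stable pairs, whose orders may be higher.
\end{theorem}
\begin{proof}
The first assertion follows from Proposition \ref{pro:gus}$(iv)$. For $n=1$, the
pair is already stable, so let $n\ge2$. By Lemma \ref{le:smooth}, $[F_1]$ is a
uniform limit of diffeomorphisms. Lifting them, we find odd diffeomorphisms $\psi$
of $S^{n-1}$ arbitrarily close to $\bar F_1$. Then $f=\|F_1\|\psi$ is smooth, odd
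and close to $F_1$ on the sphere. Lemma \ref{le:approx} gives a tensor $\B$ of
some even order $l$, with $\rho(\A_1,\B)$ arbitrarily small, such that $\B x^{l-1}$
is injective and has a nonsingular Jacobian at every $x\ne\theta$. By Proposition
\ref{pro:stable}, $\{\B,\B\}$ is stable.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:low} together give the exact threshold.

\begin{corollary}
The space $\mathcal U_n$ has a nonempty open and closed subset without stable
pairs if and only if $n\ge9$. Likewise, there is a uniquely solvable pair of the
form $\{\A,\A\}$ and of dimension $n$ which is not a $\rho$-limit of stable pairs
if and only if $n\ge9$.
\end{corollary}

\section{Conclusions}
We have shown that the unique solvability of the VTCP cannot in general be
improved to stable unique solvability, either by a small change of the tensors, or
by raising their order, or by a deformation through uniquely solvable pairs.
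Examples exist for every $n\ge9$ and every sufficiently large even order, and the
obstruction to deformation is absent for $n\le8$. Two questions remain open. Our
construction does not give a value of $m_0$, and we do not know whether there are
examples of order four. For $n\le8$, we also do not know whether a uniquely
solvable pair with $\A_1\ne\A_2$ is always itself a limit of stable pairs.

\begin{thebibliography}{99}
\small
\bibitem{BHW} X.-L. Bai, Z.-H. Huang, Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016) 72--84.
\bibitem{BKM} S. Basu, R. Kasilingam, P. Magar-Sawant, Smooth structures on PL-manifolds of dimensions between 8 and 10, preprint, 2023.
\bibitem{EK} R.D. Edwards, R.C. Kirby, Deformations of spaces of imbeddings, Ann. of Math. 93 (1971) 63--88.
\bibitem{EeK} J. Eells, N.H. Kuiper, An invariant for certain smooth manifolds, Ann. Mat. Pura Appl. 60 (1962) 93--110.
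\bibitem{FK} F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150--1161.
\bibitem{Gowda} M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
\bibitem{Hieu} V.T. Hieu, On the $R_0$-tensors and the solution map of tensor complementarity problems, arXiv:1807.00320.
\bibitem{Hirsch} M.W. Hirsch, Differential Topology, Springer, 1976.
\bibitem{HM} M.W. Hirsch, B. Mazur, Smoothings of Piecewise Linear Manifolds, Ann. of Math. Studies 80, Princeton, 1974.
\bibitem{Kas} R. Kasilingam, Smooth structures on a fake real projective space, preprint, 2015.
\bibitem{KS} R.C. Kirby, L.C. Siebenmann, Foundational Essays on Topological Manifolds, Smoothings, and Triangulations, Ann. of Math. Studies 88, Princeton, 1977.
\bibitem{LW} L.-M. Li, S.-L. Wu, Some properties of the solution of the vertical tensor complementarity problem, arXiv:2212.01115.
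\bibitem{LdM} S. L\'opez de Medrano, Involutions on Manifolds, Springer, 1971.
\bibitem{MM} I. Madsen, R.J. Milgram, The Classifying Spaces for Surgery and Cobordism of Manifolds, Ann. of Math. Studies 92, Princeton, 1979.
\bibitem{Milnor} J. Milnor, Remarks concerning spin manifolds, in: Differential and Combinatorial Topology, Princeton, 1965, 55--62.
\bibitem{MR} J. Mor\'e, W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45--68.
\bibitem{Muller} S. M\"uller, Uniform approximation of homeomorphisms by diffeomorphisms, Topology Appl. 178 (2014) 315--319.
\bibitem{Munkres} J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, Ann. of Math. 72 (1960) 521--554.
\bibitem{PN} T.-S. Pham, C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.
\bibitem{SV} S. Sharma, V. Vetrivel, Extended horizontal tensor complementarity problems, arXiv:2504.07925.
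\bibitem{Shiota} M. Shiota, O-minimal Hauptvermutung for polyhedra I, Invent. Math. 196 (2014) 163--232.
\bibitem{SY} M. Shiota, M. Yokoi, Triangulations of subanalytic sets and locally subanalytic manifolds, Trans. Amer. Math. Soc. 286 (1984) 727--750.
\bibitem{SQ} Y. Song, L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
\bibitem{SG} R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, Linear Algebra Appl. 223/224 (1995) 695--715.
\bibitem{Toda} H. Toda, Composition Methods in Homotopy Groups of Spheres, Ann. of Math. Studies 49, Princeton, 1962.
\bibitem{Wall} C.T.C. Wall, Surgery on Compact Manifolds, 2nd ed., Amer. Math. Soc., 1999.
\end{thebibliography}

\end{document}
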